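Claude

*Autonomous unpublished manuscript*

*Theory and Methodology*

# Newton's method with exact line search on perturbed linear inequality systems: quasi-polynomial upper and lower bounds for the worst starting point

## Abstract

We count the iterations of Newton's method with exact line search for the least squares solution of $n$ linear inequalities in $m$ unknowns, in exact arithmetic. Let arbitrary normalized data be perturbed by Gaussian noise of standard deviation $\sigma\le1$. With probability at least $1-\varepsilon$, the method terminates within $m^{O(\log m)}(n/(\sigma\varepsilon))^{O(1)}\log R$ iterations from every starting point of norm at most $R$, where $R\ge2$. The quasi-polynomial factor is necessary. With probability tending to one, a Gaussian system with $n=\lfloor 3m/2\rfloor$ has a data-dependent starting point of polynomial norm that requires $m^{\Omega(\log m)}$ iterations. For Pınar's variant of the method we prove the same lower bound and a subexponential upper bound.

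*Keywords:* Linear inequalities; Piecewise-quadratic functions; Newton's method; Smoothed analysis

## 1. Introduction and background

Let $A$ be an $m\times n$ matrix of rank $m$ with columns $a_i$, where $n>m\ge2$, and let $c\in\mathbb R^n$. A least squares solution of the system $A^Ty\le c$ is a minimizer of

$$F(y)=\tfrac12\|(A^Ty-c)^+\|^2. \tag{1}$$

Han (1980) proposed to minimize $F$ by Newton's method with exact line search, and proved that the method is finite. Bramley and Winnicka (1996) gave an efficient implementation. Pınar (1998), adapting the algorithm of Madsen and Nielsen (1990) for Huber regression, developed a variant that moves only to the first breakpoint when the Hessian is singular. He observed slowly growing iteration counts on random systems. Finiteness proofs do not explain such observations, and our purpose is to determine what randomness in the data does guarantee.

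We use the smoothed model of Spielman and Teng (2004):

$$(a_i,c_i)=(\bar a_i,\bar c_i)+\sigma g_i,\qquad \|(\bar a_i,\bar c_i)\|\le1,\qquad 0<\sigma\le1. \tag{2}$$

The centers are arbitrary, and the $g_i$ are independent standard Gaussian vectors. The starting point may be chosen after the noise has been drawn. This is the usual convention for local improvement methods; see Arthur et al. (2011) and Etscheid and Röglin (2017).

Polynomial smoothed bounds are known for the shadow vertex simplex method (Spielman and Teng, 2004; Bach and Huiberts, 2025) and the lasso homotopy (Li and Singer, 2018). These algorithms follow a parametric path. Such bounds are also known for the perceptron (Blum and Dunagan, 2002) and for interior point methods (Dunagan et al., 2011), whose progress is governed by a condition number of the whole problem.

Newton's method is of neither kind, since its step length depends on the conditioning of whichever submatrix is currently active. Rademacher and Shu (2022) showed that even a Gaussian matrix, with $n/m$ a constant greater than one, has exponentially ill-conditioned square submatrices. The direct estimate of the iteration count is therefore exponential. Recent work deals with singular Hessians by regularizing the Newton system (Alphonse et al., 2025) or by correcting the iterate (Ding et al., 2026). We know of no earlier subexponential smoothed bound for the algorithms of Han and Pınar themselves.

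Write $P=n/(\sigma\varepsilon)$ and let $R\ge 2$. Our results, all in exact arithmetic, are as follows.

1. With probability at least $1-\varepsilon$ in model (2), Han's algorithm stops within $m^{O(\log m)}P^{O(1)}\log R$ iterations from every point of norm at most $R$ (Theorem 4.2).
2. The same holds for Pınar's algorithm with $\exp O(\sqrt{m\log m\log P})$ in place of $m^{O(\log m)}$ (Theorem 4.2).
3. With probability tending to one, a Gaussian system with $n=\lfloor3m/2\rfloor$ has a data-dependent starting point of norm at most $m^8$ from which both algorithms need $m^{\Omega(\log m)}$ iterations (Theorem 5.1).

Thus, for $n=\lfloor 3m/2\rfloor$, inverse polynomial $\sigma$, and the worst starting point of norm at most $m^8$, the smoothed complexity of Han's algorithm is $m^{\Theta(\log m)}$.

Both bounds come from one phenomenon. A long sequence of short steps must contain steps of very different lengths, whose logarithms grow geometrically. Perturbed data have room for only $O(\log m)$ such scales, and a constant fraction of them can be used.

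Sections 2 and 3 describe the Newton direction and the algorithms. Section 4 proves the upper bounds, and Section 5 the lower bound.

## 2. Basic properties of the Newton direction

Norms are Euclidean or spectral unless marked otherwise, $\dagger$ denotes the pseudoinverse, and $C$ denotes absolute constants. At a point $y$ put

$$r=A^Ty-c,\qquad x=r^+,\qquad s=x-r,\qquad I=\{i: r_i\ge0\}.$$

The Newton direction $h=-(A_I^T)^\dagger r_I$ is the least norm solution of $A_IA_I^Th=-F'(y)$. Let $u=A^Th$, and let $p\in\mathbb R^n$ equal $-u$ on $I$ and zero elsewhere. Put $q=x-p$ and $\delta=\|p\|$.

The vector $p_I$ is the projection of $x_I$ onto the range of $A_I^T$. Hence $q$ is supported in $I$, and

$$Aq=0,\qquad \|x\|^2=\delta^2+\|q\|^2,\qquad F'(y)^Th=x^Tu=-\delta^2.$$

Let primes refer to the point $y'=y+\alpha h$. Then

$$x'=x-\alpha p+e=(1-\alpha)x+\alpha q+e,\qquad e\ge0, \tag{3}$$

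where $e_i=s_i'$ for $i\in I$ and $e_i=x_i'$ for $i\notin I$. Consequently $\rho(\alpha)=F(y+\alpha h)$ has derivative

$$\dot\rho(\alpha)=-(1-\alpha)\delta^2+e^Tu. \tag{4}$$

The terms $e_iu_i$ are nonpositive for $i\in I$ and nonnegative for $i\notin I$.

We measure the conditioning of the submatrices by $\chi=\|A\|\max_I\|A_I^\dagger\|\ge1$, so that $\|u\|\le\chi\delta$. The next lemma bounds $\delta$ without reference to $\chi$.

**Lemma 2.1.** *(a) If some feasible point has slack vector $s^\circ>0$, then $\delta\ge\|x\|\min_is_i^\circ/\|s^\circ\|$ at every $y$.*

*(b) If $r^*,x^*$ belong to a minimizer of $F$ and $D=\|x-x^*\|>0$, then $\delta\ge\|x\|(1+\|r^*\|/D)^{-2}$.*

**Proof.** We have $\delta\ge x_I^Tv/\|v\|$ for every nonzero $v$ in the range of $A_I^T$.

For (a) take $v=(x+s^\circ)_I$. Then $x_I^Tv\ge\|x\|(\|x\|+\min_i s_i^\circ)$ and $\|v\|\le\|x\|+\|s^\circ\|$.

For (b) take $v=(r-r^*)_I$. Since $Ax^*=0$, we have $x_I^Tv=(x-x^*)^T(r-r^*)\ge D^2$. Both $\|v\|$ and $\|x\|$ are at most $D+\|r^*\|$. □

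## 3. The Newton algorithms

Both algorithms compute $h$ and test whether the residuals at $y+h$ are nonnegative on $I$ and nonpositive elsewhere. If so, $y+h$ minimizes $F$ and they stop. Otherwise they move to $y+\alpha h$, with $\alpha$ chosen as follows.

**Algorithm H** (Han, 1980). Take an *exact step*: $\alpha$ minimizes $\rho$.

**Algorithm P** (Pınar, 1998). If $A_IA_I^T$ is nonsingular, take an exact step. Otherwise take a *breakpoint step*: $\alpha$ is the least positive number such that $r_i+\alpha u_i=0$ for some $i$ with $u_i\ne0$.

When discussing Algorithm P we assume that every $m$ columns of $A$ are independent, which holds almost surely in (2). A breakpoint step then occurs only if $|I|<m$. In that case $q=0$, and the active residuals are multiplied by $1-\alpha$. Since the stopping test failed, we have $\alpha<1$ and $e=0$, and $I$ grows strictly. At most $m$ breakpoint steps can therefore occur in succession.

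**Lemma 3.1.** *(a) An exact step satisfies $\alpha\ge\chi^{-2}$ and $\sum_{i\notin I}e_iu_i\ge(1-\alpha)\delta^2$.*

*(b) Every step decreases $F$ by at least $\frac14\min\{\alpha,1\}\delta^2$.*

*(c) A step with $q=0$ either gives $F=0$ or strictly enlarges $I$.*

**Proof.** We have $\dot\rho(0)=-\delta^2$, and $\dot\rho$ has Lipschitz constant $\|u\|^2\le\chi^2\delta^2$. Together with (4), this gives (a).

For a breakpoint step, $F$ is multiplied by $(1-\alpha)^2$, and (b) and (c) are immediate. For an exact step, write $\rho=\rho_1+\rho_2$, where $\rho_1$ collects the terms with $i\in I$. Let $t=\min\{\alpha,1\}$. Using in turn that $r_i<0$ for $i\notin I$, that $\dot\rho(t)\le0$, and that $\rho_1$ is convex, we get

$$2\rho_2(t)\le t\dot\rho_2(t)\le-t\dot\rho_1(t)\le\rho(0)-\rho_1(t).$$

Hence $\rho(0)-\rho(t)\ge\frac12(\rho(0)-\rho_1(t))\ge\frac12(t-t^2/2)\delta^2$, which proves (b).

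Now let $q=0$. If $\alpha\ge1$, then $\rho_1(1)=\dot\rho_1(1)=0$, and the same display gives $\rho(1)=0$. If $\alpha<1$, no index leaves $I$, and by (a) some index enters. □

## 4. Convergence analysis

Fix $\kappa\ge1$ and an integer $\lambda\ge2$ with $(10n\kappa)^\lambda\ge2\chi$. Call a step *regular* if $\delta\ge\|x\|/\kappa$ at its starting point.

The following lemma is the main tool. During a short stretch of the run, an inequality that has been dropped cannot move far from its boundary. It can block the line search again only by acquiring a much larger residual. We record this growth by a determinant, as in the analysis of ellipsoid and rescaling methods (see Dadush et al., 2020).

**Lemma 4.1.** *Consider consecutive regular steps whose lengths $\alpha$ sum to at most $\Theta\le(10n\kappa)^{-16}$. Suppose the lengths of the exact steps among them sum to at most $\theta$. Then fewer than $m\lambda$ of these exact steps have $\alpha\ge\theta\Theta^{1/4}$.*

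**Proof.** Number the iterates $0,1,\dots$, and scale $y$ and $c$ so that $\|x^0\|=1$. Put $\beta=\sqrt{2\Theta}$.

For $j\le k$ we have $\|x^k\|\le\|x^j\|\le1$, and (3) gives $\|(x^j-x^k)^+\|\le\Theta$. Therefore $\|x^k\|\ge\frac12$, $\delta_k\ge1/(2\kappa)$, and

$$\|x^k-x^j\|^2\le2(x^j)^T(x^j-x^k)\le\beta^2. \tag{5}$$

Let $\pi_k=\prod_{j<k}(1-\alpha_j)\in[\frac12,1]$, and define

$$E^k=x^0+\sum_{j<k}\frac{e^j}{\pi_{j+1}},\qquad w^k=-\sum_{j<k}\frac{\alpha_jq^j}{\pi_{j+1}}.$$

By (3), $E^k=x^k/\pi_k+w^k$. The vectors $E^k$ are nonnegative and componentwise nondecreasing in $k$. Breakpoint steps have $q=0$, so $\|w^k\|\le2\theta$.

Since $Aq^j=0$, we have $(q^j)^Tr^k=(q^j)^Tr^j=(q^j)^Tx^j$. Hence $(q^j)^Ts^k=(q^j)^T(x^k-x^j)$. With $(x^k)^Ts^k=0$ and (5), this yields

$$(E^k)^Ts^k=(w^k)^Ts^k\le2\theta\beta. \tag{6}$$

Consider an exact step $k$, and omit its index from $I,\alpha,h,u,e$. For $i\notin I$ we have $E_i^k=w_i^k$ and $\alpha|u_i|\le s_i^k+s_i^{k+1}+e_i$. Also $\sum_{i\notin I}e_i^2\le\beta^2$ by (5). Applying (6) at $k$ and at $k+1$ gives

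$$\sum_{i\notin I}E_i^k|u_i|\le6\theta\beta/\alpha. \tag{7}$$

Let $D_k$ be the diagonal matrix with entries $\min\{E_i^k,\beta\}+\beta/\chi$, and put $M_k=AD_k^2A^T$. From (7), $\|u_I\|\le1$ and $\|u\|\le\chi$, we obtain

$$\|D_ku\|\le2\beta+6\theta\beta/\alpha\le8\theta\beta/\alpha.$$

For $i\notin I$, the $i$th entry of $D_{k+1}$ is at least $e_i$. Lemma 3.1(a) therefore gives

$$\|D_{k+1}u\|\ge\frac1{\sqrt n}\sum_{i\notin I}e_iu_i\ge\frac1{8\kappa^2\sqrt n}.$$

If $\alpha\ge\theta\Theta^{1/4}$, the ratio $\|D_{k+1}u\|/\|D_ku\|$ is at least $\Theta^{-1/4}/(91\kappa^2\sqrt n)\ge\Theta^{-1/8}$. Thus $h^TM_{k+1}h\ge\Theta^{-1/4}h^TM_kh$.

The matrices $M_k$ increase in the semidefinite order, so each such step multiplies $\det M_k$ by at least $\Theta^{-1/4}\ge(10n\kappa)^4$. All diagonal entries of $D_k$ lie in $[\beta/\chi,2\beta]$, so the total growth of the determinant is at most $(2\chi)^{2m}$. There are thus at most $m\lambda/2$ such steps. □

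**Theorem 4.1.** *Put*

$$K=(m\lambda)^{\lceil\log_{9/8}\lambda\rceil}\ \text{ for Algorithm H},\qquad K=\Big\lceil m\lambda\exp\sqrt{\log\chi\,\log(m\lambda)}\Big\rceil\ \text{ for Algorithm P}.$$

*Any $\lceil(10n\kappa K)^{18}\rceil$ consecutive regular steps reduce $F$ by at least one half.*

**Proof.** Let $t_0=(10n\kappa K)^{-16}/(nK)$.

**Claim.** Among any $nK$ consecutive regular steps, one has $\alpha>t_0$.

Suppose not, and choose among them a block of consecutive steps containing exactly $K$ exact steps. We define thresholds $t_l$ and a depth $D$ below. Let $T_l$ be the largest number of exact steps in a sub-block all of whose exact steps have $\alpha\le t_l$. We apply Lemma 4.1 to such a sub-block with $\theta=Kt_l$.

For Algorithm H, take $\Theta=\theta$, $t_{l+1}=t_l^{9/8}$ and $D=\lceil\log_{9/8}\lambda\rceil$. Since $K\le t_l^{-1/16}$, we have $\theta\Theta^{1/4}\le t_l^{75/64}\le t_{l+1}$.

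For Algorithm P, take $\Theta=nKt_0$, $t_{l+1}=t_l/K^2$ and $D=\lceil\log\chi/\log K\rceil$. Again $\theta\Theta^{1/4}\le t_{l+1}$.

In both cases $t_D<\chi^{-2}$ and $(m\lambda)^D\le K$. The exact steps longer than $t_{l+1}$ cut the sub-block into at most $m\lambda$ parts, so

$$T_l+1\le m\lambda(T_{l+1}+1).$$

Lemma 3.1(a) gives $T_D=0$. Hence $K+1=T_0+1\le(m\lambda)^D\le K$, a contradiction. This proves the claim.

By Lemma 3.1(b), every $nK$ steps multiply $F$ by at most $1-t_0/(2\kappa^2)$. The theorem follows. □

Theorem 4.1 is deterministic. By Lemma 2.1(a), it applies to every strictly feasible system with $\kappa=\|s^\circ\|/\min_is_i^\circ$.

To apply it in model (2), we use a theorem of Ball (1993): a convex body in $\mathbb R^k$ has standard Gaussian surface area at most $4k^{1/4}$. Let $\mathcal K\subseteq\mathbb R^k$ be closed and convex, and let $z$ be Gaussian with any mean and with covariance $\varsigma^2$ times the identity. Integration over parallel bodies gives

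$$\Pr\{\operatorname{dist}(z,\partial\mathcal K)\le t\}\le8k^{1/4}t/\varsigma. \tag{8}$$

Blum and Dunagan (2002) and Dunagan et al. (2011) use estimates of this kind in the same way.

**Lemma 4.2.** *Let $0<\varepsilon<1$ and $P=C_0n/(\sigma\varepsilon)$, where $C_0$ is a large absolute constant. With probability at least $1-\varepsilon$ in model (2):*

*(a) $\|(A^T,c)\|_F\le P$ and $\chi\le P^{m+3}$;*

*(b) $q=0$ whenever $\|x\|<P^{-m-1}$;*

*(c) at every $y$, either $\delta\ge P^{-200}\|x\|$ or the stopping test succeeds.*

**Proof.** We exclude a bounded number of events, each of probability $O(n/(\sigma P))$. The norm bound follows from Markov's inequality.

If an $m\times m$ submatrix has a singular value below $t$, one of its columns is within $\sqrt m\,t$ of the span of the others. This has probability at most $m^{3/2}t/\sigma$. A union bound with $t=P^{-m-2}$ gives (a), since every $A_I$ contains or is contained in such a submatrix.

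Similarly, we may assume $\operatorname{dist}(c_J,\operatorname{range}A_J^T)\ge P^{-m-1}$ for all $J$ with $|J|=m+1$. Then $|I|>m$ implies $\|x\|\ge\|q\|\ge P^{-m-1}$, which gives (b).

For (c), let $J$ range over $\{1,\dots,n\}$ and its subsets of size $n-1$. Put $\psi_J(y)=\|x_J(y)\|$. Let $y^J$ be its least norm minimizer and $\psi_J^*\le P$ its minimum. We may assume the following four properties.

*(i) We have $\|y^J\|\le2P^3$. If $\psi_J^*>0$, then $\psi_J(y)\le\psi_J^*+1$ implies $\|y\|\le3P^3$.*

The mean of the noise in the columns $a_j$, $j\in J$, is independent of the deviations from that mean. Applying (8) to it, we may assume that the origin is at distance at least $P^{-2}$ from the boundary of $\operatorname{conv}\{a_j:j\in J\}$. If the origin is outside, a multiple of a separating direction gives a feasible point of norm at most $P^3$. If it is inside, then $\|y\|\le P^2\max_{j\in J}a_j^Ty\le P^2(\psi_J(y)+P)$ for every $y$.

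*(ii) The number $t^*=\inf\{t: A^Ty\le c+t\mathbf 1\text{ is consistent}\}$ satisfies $|t^*|>1/P$.*

Given $A$ and the component of $c$ orthogonal to $\mathbf 1$, this number is either $-\infty$ or Gaussian with variance $\sigma^2/n$.

*(iii) If $J$ omits $i$, then $|r_i(y^J)|\ge1/P$.*

This holds because $c_i$ is independent of $a_i$ and $y^J$.

*(iv) Let $\zeta\in\{P^{-3},P^{-37}\}$ and $\eta=\zeta^2P^{-9}$. If $\psi_J^*>0$, any two points with $\psi_J\le\psi_J^*+\eta$ differ by less than $2\zeta$ in each coordinate.*

Suppose this fails in coordinate $k$, and let $\phi(t)=\min\{\psi_J(y):y_k=t\}$. By convexity and (i), there are consecutive multiples $t_1,t_2$ of $\zeta$ in $[-3P^3,3P^3]$ with $\phi(t_2)>0$ and $|\phi(t_2)-\phi(t_1)|\le\eta$.

Now $\phi(t)$ is the distance from $z(t)=t\,(A_{kj})_{j\in J}-c_J$ to a closed convex cone determined by the other rows of $A$. Given those rows and $z(t_1)$, the vector $z(t_2)$ is an isotropic Gaussian with variance $\sigma^2\zeta^2/(1+t_1^2)$. It would have to lie within $2\eta$ of the boundary of a fixed parallel body of the cone. By (8) and a union bound over $J,k,t_1$, the probability is $O(n^{9/4}P^6\eta/(\sigma\zeta^2))=O(n/(\sigma P))$.

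We now deduce (c). Suppose the system is consistent. Then (ii) and the argument for (i) give a point of norm at most $2P^3$ with all slacks at least $1/P$. Lemma 2.1(a) gives $\delta\ge P^{-6}\|x\|$.

Otherwise $\|x\|\ge1/P$ everywhere, by (ii). Let $y^*$ be the least norm minimizer of $F$. We show that $|r_i^*|>P^{-35}$ for all $i$.

If not, let $J$ omit an offending index $i$. The gradient of $\frac12\psi_J^2$ at $y^*$ is $-x_i^*a_i$. Convexity and (i) give

$$\psi_J(y^*)-\psi_J^*\le(8P^{-31})^{1/2}\le P^{-15}.$$

In particular $\psi_J^*>0$. By (iv), $|r_i(y^J)|\le P^{-35}+2\sqrt m\,P^{-2}<1/P$, contrary to (iii).

If $\|x-x^*\|\le P^{-83}$, then (iv) with $\zeta=P^{-37}$ shows that $r$ and $r^*$ have the same signs. Since $Ax^*=0$ and $x^*\ne0$, we have $|I|>m$. Thus $y+h=y^*$ and the stopping test succeeds. If $\|x-x^*\|>P^{-83}$, Lemma 2.1(b) and $\|r^*\|\le P^5$ give $\delta\ge P^{-200}\|x\|$. □

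**Theorem 4.2.** *Let $0<\varepsilon<1$, $R\ge2$ and $P=n/(\sigma\varepsilon)$. With probability at least $1-\varepsilon$ in model (2), the following holds for all starting points of norm at most $R$. Algorithm H finds a minimizer of $F$ within*

$$m^{C\log m}P^C\log R$$

*iterations, and Algorithm P finds one within $\exp\big(C\sqrt{m\log m\log P}\big)P^C\log R$ iterations.*

**Proof.** Multiplying $P$ by $C_0$ only changes $C$, so take $P$ as in Lemma 4.2. Every step is then regular with $\kappa=P^{200}$, and we may take $\lambda=m$.

Initially $\|x\|\le P(R+1)$. After $O(m\log P+\log R)$ halvings of $F$, we have $\|x\|<P^{-m-1}$, unless the algorithm has already stopped. Theorem 4.1 bounds the cost of each halving. From then on $q=0$, and by Lemma 3.1(c) at most $n+1$ further iterations are needed. □

## 5. Slow runs on random systems

We first construct a small function on which Newton's method runs a nested counter. We then find this function inside a Gaussian system. Throughout, $m$ is large, and

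$$\Lambda=\lfloor\tfrac1{15}\log_2m\rfloor,\qquad b=2^\Lambda,\qquad d=2b\Lambda,\qquad\eta=\exp(-\log^3m),$$

$$\mu_1=\eta^2,\qquad\mu_{l+1}=\eta\mu_l^2,\qquad g_l=\mu_l/\eta,\qquad\tau_l=\mu_lg_l.$$

Thus $g_{l+1}=\mu_l^2=\eta\tau_l$, $\tau_{l+1}\le\eta^2\tau_l$, and $\log(1/\mu_\Lambda)=O(b\log^3m)$. We write $O^*(X)$ for a quantity of absolute value at most $\exp(C\log^2m)X$. In particular $O^*(\eta)\to0$.

For $1\le j\le b$, let $\varphi_j=2$ if $j$ is odd and $\varphi_j=-(m+2)$ if $j$ is even. Put $\varphi_{b+1}=0$ and $\gamma_j=j(\varphi_j-\varphi_{j+1})$.

A vector $z\in\mathbb R^d$ consists of pairs $(U_{lj},L_{lj})$, with *level* $l\le\Lambda$ and $j\le b$. Define linear functions of $z$ recursively by $f_1=0$ and

$$\omega_{lj}=\frac{U_{lj}+L_{lj}-f_l}m,\qquad\xi_{lj}=U_{lj}+\omega_{lj},\qquad f_{l+1}=\eta\mu_l\sum_j\gamma_j\xi_{lj}.$$

Then $(\xi,\omega)$ is another coordinate system, with

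$$U_{lj}=\xi_{lj}-\omega_{lj},\qquad L_{lj}=(m+1)\omega_{lj}-\xi_{lj}+f_l. \tag{9}$$

Write $\tilde z=(z,1)$. Let $V^\circ$ be the $d\times(d+1)$ matrix for which $V^\circ\tilde z$ has the entries $\mu_l\xi_{lj}-1/j$ and $\sqrt m\,\omega_{lj}$. For any $V$ with $\|V-V^\circ\|\le\mu_\Lambda^6$, consider

$$\Phi(\zeta,z)=\tfrac12\|\zeta\|^2+\tfrac12\|V\tilde z\|^2+\tfrac12\|z^+\|^2, \tag{10}$$

where $\zeta$ is an additional vector variable. By (9), the first $d$ columns of $V^\circ$ form a matrix whose inverse has norm $O(m/\mu_\Lambda)$. Hence $\Phi$ is strictly convex.

Call a pair *free* if $U,L<0$, *single* if $U>0>L$, and *double* if $U,L>0$.

**Lemma 5.1.** *Suppose that each pair has one of these types. Suppose also that on each level the free pairs, if any, are those with $j\ge i$ for some $i$. The minimizer $(0,z^*)$ of the current quadratic piece of $\Phi$ satisfies*

$$\begin{aligned}
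\text{free:}&\quad U^*_{lj},\,-L^*_{lj}=(1+O^*(\eta))/(j\mu_l),\\
\text{single:}&\quad U^*_{lj}=(1+O^*(\eta))\mu_l/j,\qquad L^*_{lj}=f_l^*+O^*(g_l),\\
\text{double:}&\quad U^*_{lj},\,L^*_{lj}=f_l^*/(m+2)+O^*(g_l).
\end{aligned}$$

*Here $f_l^*=\eta\varphi_i+O^*(\eta^2)$ if the free pairs of level $l-1$ are those with $j\ge i$. If $l=1$ or level $l-1$ has no free pair, then $f_l^*=O^*(g_l)$.*

**Proof.** First let $V=V^\circ$. At the minimizer, let $\hat U$ and $\hat L$ equal $U$ and $L$ for active coordinates and zero for the others. Comparison with $z=0$ shows that all $\hat L_{lj}$ and $\mu_l\xi_{lj}$ are $O(\sqrt d)$. Stationarity in $\omega_{lj}$ and $\xi_{lj}$ gives

$$m\omega=\hat U-(m+1)\hat L,\qquad\hat U-\hat L=\mu_l\big(1/j-\mu_l\xi+O^*(\eta)\big).$$

The error term is $-\eta\gamma_j\sum_i\hat L_{l+1,i}$, and is absent on the last level.

For a free pair, $\omega=0$ and $\xi=(1+O^*(\eta))/(j\mu_l)$. For any other pair, $\xi=(1+1/m)(\hat U-\hat L)=O^*(\mu_l)$. Since $\sum_{j\ge i}\gamma_j/j=\varphi_i$, these facts give the stated values $f_l^*$ of $f_l$.

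The identity $m\omega=U+L-f_l$ gives $L=f_l$ for a single pair and $(m+2)L=f_l$ for a double pair. The remaining formulas follow from (9) and the second stationarity equation.

For general $V$, the inverse Hessian has norm $O^*(\mu_\Lambda^{-2})$, and $\|z^*\|=O^*(\mu_\Lambda^{-1})$. The minimizer therefore moves by $O^*(\mu_\Lambda^3)$, which the error terms absorb. □

**Lemma 5.2.** *Start with $1\le\|\zeta\|\le m^8$. Let every pair of level 1 equal $(-g_1,-g_1/2)$, and every pair of level $l>1$ equal $(\mu_l,-3g_l/2)$. Newton's method with exact line search on $\Phi$ takes at least $(b/2)^\Lambda$ steps. During these steps $\|z\|<1$, and $\zeta$ is its initial value times a factor in $[\frac12,1]$.*

**Proof.** Define a *run of level $l$* to consist of $b$ *steps of level $l$*, where for $l<\Lambda$ each even-numbered step is followed by a run of level $l+1$. The $i$th step of level $l$ changes types as follows:

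- pair $(l,i)$ changes from free to single;
- if $l<\Lambda$ and $i$ is odd, all pairs of level $l+1$ change from single to double;
- if $l<\Lambda$ and $i$ is even, all pairs of level $l+1$ change from double to free.

No other types change. A run of level 1 has at least $(b/2)^\Lambda$ and at most $O^*(1)$ steps.

We prove by induction over the steps that the method performs such a run. The induction also maintains that $|U_{lj}|,|L_{lj}|\le2g_l$, and that steps of level $l$ have length $\tau_l$ up to a relative error $\epsilon_l=O^*(\eta)$ determined below.

Regard the sum of the step lengths as time. The total time is $O^*(\tau_1)$, and each step multiplies $\zeta$ by $1-\alpha$, which gives the assertion about $\zeta$. The velocity of $z$ is $z^*-z$, and is read from Lemma 5.1. While a free pair exists, its $U^*$ is positive and the stopping test fails.

*The line search.* Formula (4) applies to $\Phi$, with the two-sided squares regarded as always active. Here $\frac14\le\delta^2=O^*(1)$. Let $t$ be the first time along the current ray at which a free pair, say $(l,j)$, reaches $U=0$.

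Before $t$, only coordinates of non-free pairs can change sign. They have speed $O^*(\eta)$, so their contribution to (4) is $O^*(\eta^2)$. Hence $\dot\rho(t)<0$.

At $t+\Delta$, the pair $(l,j)$ contributes at least $\Delta/(2j\mu_l)^2$, and the other free pairs contribute nonnegative terms. Therefore

$$t<\alpha\le t+O^*(\mu_l^2)=t+O^*(\eta\tau_l). \tag{11}$$

The pair thus becomes single with $0<U=O^*(\mu_l)$. This bound is preserved by every step that starts with the pair single, since $U$ is then replaced by a convex combination of $U$ and $U^*$.

*The timing.* At the beginning of a run of level $l$, all pairs of that level have

$$U=-g_l\big(1+O(\epsilon_{l-1})+O^*(\eta)\big).$$

For $l=1$ this holds with $\epsilon_0=0$. For $l>1$, the preceding even step of level $l-1$ moved $U$ from $O^*(\eta g_l)$ at velocity $-\eta(1+O^*(\eta))$, and $\eta\tau_{l-1}=g_l$.

A free pair always has speed $(1+O^*(\eta))/(j\mu_l)$. So pair $(l,j)$ reaches $U=0$ at time $j\tau_l(1+O(\epsilon_{l-1})+O^*(\eta))$ after the run begins.

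Successive arrivals on level $l$ are therefore nearly $\tau_l$ apart. The overshoot in (11) and the duration of a deeper run are only $O^*(\eta\tau_l)$. Hence the next arrival is the scheduled one, and no second arrival occurs in the same step.

We may take $\epsilon_l=Cb\,\epsilon_{l-1}+O^*(\eta)$, with constants independent of $l$. Since $(Cb)^\Lambda=O^*(1)$, all $\epsilon_l$ are $O^*(\eta)$.

*The coordinates $L$.* On a level $l>1$, each $L$ gains $2g_l$ in an odd step of level $l-1$. It loses $g_l$ in the following even step, and loses another $g_l$ while its pair is free. Each of these changes has error $O^*(\eta g_l)$.

At all other times the pair is single, and there are two cases. If level $l-1$ has no free pair, $L$ has speed $O^*(g_l)$. Otherwise a run of level $l$ is in progress, and $L$ has speed $O^*(\eta)$ for a time $O^*(\tau_l)$.

The error accumulated over all steps is therefore $O^*(\eta g_l)$. Up to this error, $L/g_l$ cycles through $-\frac32,\frac12,-\frac12,-\frac32$. On level 1 it simply passes from $-\frac12$ to $-\frac32$. All signs are thus as scheduled, which completes the induction. □

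We now need exponentially many nearly independent candidates for the active set. Selecting a rare submatrix from such a family by a second moment argument is related to the approach of Rademacher and Shu (2022). Here an entire reduced problem must be prescribed, rather than one small singular value.

Two standard facts are used.

- Independent standard Gaussian points $v_1,\dots,v_k\in\mathbb R^l$ lie in a common open halfspace through the origin with probability $2^{1-k}\sum_{i<l}\binom{k-1}i$ (Wendel, 1962).
- The singular values of a standard Gaussian $k\times l$ matrix, $k\le l$, lie within $\sqrt k+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

Let $n=\lfloor3m/2\rfloor$, and let $G$ be a standard Gaussian $(n-d)\times(m-d)$ matrix. For a set $S$ of $m$ rows, let $G_S$ be the corresponding submatrix. Let $N_S$ have $d$ orthonormal columns spanning the vectors in $\ker G^T$ that are supported in $S$.

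**Lemma 5.3.** *With probability tending to one, there is a family $\mathcal S$ of at least $\frac12\exp(m^{1/4})$ such sets, determined by $G$, with the following properties for all distinct $S,S'\in\mathcal S$:*

*(a) some unit vector $v_S$ satisfies $Gv_S\ge m^{-2}$ on $S$ and $Gv_S\le-m^{-2}$ off $S$;*

*(b) $\|G_S^\dagger\|\le m^2$;*

*(c) $\|N_S^TN_{S'}\|\le dm^{-1/4}$.*

**Proof.** Fix $\lceil\exp(m^{1/4})\rceil$ sets whose pairwise intersections have size at most $0.7m$. Random sets have this property, since an intersection is hypergeometric with mean $(2/3+o(1))m$.

For each set, (a) holds with probability $1-o(1)$. To see this, apply Wendel's formula to the suitably signed rows, and apply (8) to their mean, as in the proof of Lemma 4.2(i). Property (b) holds with probability $1-O(m^{-1/2})$, by the estimate for square matrices in the same proof. By Markov's inequality, with probability $1-o(1)$ at least half of the sets have both properties.

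For (c), put $J=S\cap S'$ and condition on $G_J$. Except with probability $e^{-\Omega(m)}$, we have $\|G_J^\dagger\|^2\le100/m$. Split each row indexed by $S\setminus J$ into its components in the row space $\mathcal R$ of $G_J$ and in $\mathcal R^\perp$.

The components in $\mathcal R^\perp$ have a $d$-dimensional space of linear dependencies. Choose an orthonormal basis $v^1,\dots,v^d$ of it. The vectors $\phi_k=G_{S\setminus J}^Tv^k$ are independent standard Gaussians in $\mathcal R$. Extending $v^k$ by $-(G_J^T)^\dagger\phi_k$ on $J$ gives a basis of the range of $N_S$. Its Gram matrix is at least the identity.

Do the same for $S'$. The inner products between the two bases have the form $\phi_k^T\Sigma\phi'_l$, with $\|\Sigma\|\le100/m$ and with $\phi_k,\phi'_l$ independent. Each exceeds $m^{-1/4}$ in absolute value with probability $e^{-\Omega(\sqrt m)}$. Orthonormalizing multiplies each basis by a contraction, so a union bound gives (c). □

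**Theorem 5.1.** *Let $n=\lfloor3m/2\rfloor$, and let the entries of $A$ and $c$ be independent standard Gaussians. With probability tending to one as $m\to\infty$, there is a starting point of norm at most $m^8$ from which Algorithms H and P both take $m^{\Omega(\log m)}$ iterations.*

**Proof.** Let $T=\{1,\dots,d\}$ and $B=(A_T^TA_T)^{1/2}$. Condition on $A_T$ and $c_T$. We may assume that the eigenvalues of $B$ lie in $[\sqrt m/2,2\sqrt m]$ and that $\|c_T\|\le\sqrt m$.

As coordinates for $y$, use $z=r_T$ together with orthonormal coordinates $\hat y$ of the projection of $y$ onto $\ker A_T^T$. By rotational invariance, the other residuals are

$$G\hat y+Z\Gamma\tilde z,\qquad\Gamma=\begin{pmatrix}B^{-1}&B^{-1}c_T\\0&1\end{pmatrix},$$

where $G$ and $Z$ are independent standard Gaussian matrices and $\|\Gamma\|=O(1)$.

Condition also on a matrix $G$ satisfying Lemma 5.3. Each $Y_S=N_S^TZ$ is then a standard Gaussian $d\times(d+1)$ matrix.

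The first $d$ columns of $V^\circ$ have squared Frobenius norm $O(d/m)$. Hence $Y^\circ=V^\circ\Gamma^{-1}$ has $\|Y^\circ\|_F^2=O(d)$. Let $\mathcal B$ be the box of matrices whose entries are within $\mu_\Lambda^7$ of those of $Y^\circ$. Then

$$\Pr\{Y_S\in\mathcal B\}\ge\exp\big(-O(d^2b\log^3m)\big)=\exp\big(-o(m^{1/4})\big).$$

So the expected number of $S\in\mathcal S$ with $Y_S\in\mathcal B$ tends to infinity.

For $S\ne S'$, Lemma 5.3(c) shows that the covariance matrix of $(Y_S,Y_{S'})$ is within $dm^{-1/4}$ of the identity. On $\mathcal B\times\mathcal B$, their joint density exceeds the product of the marginal densities by a factor of at most $\exp(O(d^3m^{-1/4}))=1+o(1)$. By Chebyshev's inequality, some $S$ has $Y_S\in\mathcal B$ with probability $1-o(1)$.

Fix this $S$ and put $V=Y_S\Gamma$, so that $\|V-V^\circ\|\le\mu_\Lambda^6$. Let $\zeta$ be the projection of $r_S$ onto the range of $G_S$. Then $(\zeta,z)$ is an affine coordinate system for $y$. Wherever the residuals outside $T$ are positive on $S$ and negative off $S$, the function $F$ equals the function $\Phi$ of (10). These residuals are

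$$GG_S^\dagger\zeta+(Z-GG_S^\dagger Z_S)\Gamma\tilde z. \tag{12}$$

We may assume $\|G\|,\|Z\|\le m$. Start at $\zeta=m^7G_Sv_S$, with $z$ as in Lemma 5.2. Then $1\le\|\zeta\|\le m^8$ and $\|y\|\le m^8$.

At every iterate of Lemma 5.2, the first term of (12) has the required signs and entries of absolute value at least $m^5/2$. The second term has norm $O(m^4)$. Thus $F=\Phi$ near every such iterate.

The Hessians are nonsingular, so both algorithms take exact steps, and their directions do not depend on the coordinate system. By convexity, the line searches on $F$ and $\Phi$ end at the same points. Both algorithms therefore take at least $(b/2)^\Lambda=2^{\Lambda(\Lambda-1)}=m^{\Omega(\log m)}$ steps. □

The algorithms are unchanged when all data are multiplied by $\sigma$. Theorem 5.1 therefore applies to model (2) with zero centers, for every $\sigma$. The factor $m^{C\log m}$ in Theorem 4.2 is optimal up to the value of $C$.

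The bounds of Theorem 4.2 hold with a prescribed probability, not in expectation, and their exponents are large. The slow runs require large $m$ and very high precision, so they do not conflict with the experiments of Pınar (1998). Two questions remain open. One is whether a starting point chosen independently of the noise admits a polynomial bound. The other is whether Algorithm P, like Algorithm H, has a quasi-polynomial upper bound.
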